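# Optimal sample-size exponents for causal discovery of ancestral linear models with spiked noise and latent confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Repetitive causal discovery (RCD), due to Maeda and Shimizu, estimates a graph with directed arrows for direct effects and bi-directed arrows for shared latent confounders. It was evaluated on data whose noise is the cube of a Gaussian variable. This paper determines, up to logarithmic factors, how many samples the best possible method needs for that task and that noise. We consider linear ancestral models with at most $m$ latent parents per variable, a fixed number $p\ge 4m+2$ of observed variables, and nonzero coefficients of magnitude between $\delta$ and $1$. The minimax sample size is $\delta^{-\rho}$, where

$$\rho=\tfrac13,\ \tfrac23,\ \tfrac43,\ 2,\ \tfrac{10}3,\ 4,\ \tfrac{14}3,\ 6,\ \tfrac{22}3\quad (m=0,\dots,8),\qquad \rho=8\quad(m\ge9).$$

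If only the effects between observed variables may be weak, the exponents are $\frac13,\frac23,1,\frac53$ for $m=0,\dots,3$, and $2$ thereafter. The lower bounds hold when the noise law is known. The upper bounds allow unknown laws in a class of Gaussian scale mixtures and use a minimum-distance estimator that we do not claim to be computationally efficient. On two-variable examples for which the exponents $\frac13$ and $\frac23$ suffice, RCD requires exponents of at least $2$ and $4$.

**Keywords:** Causal discovery, Latent confounders, Minimax lower bounds, Non-regular estimation

## 1. Introduction

A causal graph that is identifiable in principle may still be out of reach of a finite data set. When a method misses a weak effect or a weak confounder, it is important to know whether a better method could have found it.

Several methods exploit non-Gaussianity in linear models with latent confounders. Some use overcomplete independent component analysis [1, 2] or higher-order cumulants [3, 4, 5]. Others, including ParceLiNGAM [6], RCD [7], and BANG [8], test the independence of residuals. RCD first finds ancestors, then selects parents, and finally marks pairs with correlated residuals as confounded. The theory of these methods mainly concerns identifiability and consistency. Minimax sample sizes have been studied for models without latent confounders, with emphasis on dimension and sparsity [9, 10]. We are not aware of published matching bounds, in terms of the weakest coefficient, for recovering both types of arrows.

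Maeda and Shimizu [7] generated every external effect and latent confounder as $Y^3$, with $Y$ Gaussian. The density of $Y^3$ has a spike of order $|t|^{-2/3}$ at zero. Spikes and cusps are known to permit estimation of a location parameter faster than the usual square-root rate [11, 12], and counts in intervals can attain such rates adaptively [13].

Causal discovery raises further difficulties. Each latent parent smooths the spike, and the other children of that parent reveal part of what it contributed. Confounders can also cancel each other's correlations. Finally, the residuals that carry the spike depend on the unknown graph.

This paper resolves these difficulties for ancestral models with a fixed number of variables. The results cover the noise $\operatorname{sign}(Y)|Y|^q$ for every $q\ge2$. There are three contributions:

- We prove lower bounds on the sample size of every method. As in the simulations of [7], all sources in the examples have the same law, and every latent confounder has exactly two children.
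- We prove upper bounds that match up to logarithmic factors. The main tool is a quantitative Darmois–Skitovitch inequality for Gaussian scale mixtures with a spike.
- We show that the correlation tests of RCD fall short of these bounds by powers of the weakest coefficient, already for two variables.

## 2. Problem definition

### 2.1. Data generation process

We use the acyclic model of [1, 7]:

$$x_i=\sum_j b_{ij}x_j+\varepsilon_i,\qquad \varepsilon_i=\sum_k\lambda_{ik}f_k+e_i,\qquad i=1,\dots,p. \tag{1}$$

The external effects $e_i$ and the latent confounders $f_k$ are mutually independent and are called *sources*. Every latent confounder has at least two children.

The model is *ancestral* if no latent confounder is a parent of both a variable and one of its observed ancestors. In that case, $\varepsilon_i$ shares no source with any observed ancestor of $x_i$. This is the natural setting for methods based on ordinary regression, and Wang and Drton [8] give a non-ancestral graph that RCD cannot identify.

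**Definition 1.** Let $0<\beta\le\frac12$ and $K\ge2$. A source is *$(\beta,K)$-spiked* if it has the law of $\sigma Z$, where $Z$ is standard Gaussian, the scale $\sigma>0$ is independent of $Z$, $\mathbb E\sigma^8\le K$, and

$$\Pr(\sigma\le t)\le Kt^\beta,\qquad \Pr(t\le\sigma\le Kt)\ge t^\beta/K\qquad(0<t\le1).$$

The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants that depend only on $p,m,\beta,K$ and, in Section 4, on the variance of $Y$. Definition 1 gives

$$\Pr(\sigma\le t)\asymp\min(1,t)^\beta\quad(t>0),\qquad \Pr(\sigma\ge1)\gtrsim1. \tag{2}$$

**Lemma 1.** *Let $Y$ be a nondegenerate centered Gaussian variable. For all sufficiently large $K$, the variable $s=\operatorname{sign}(Y)|Y|^{1/\beta}$ is $(\beta,K)$-spiked, and its scale is unbounded.*

*Proof.* The density of $s$ is proportional to $|t|^{\beta-1}\exp(-c|t|^{2\beta})$. As a function of $t^2$, this is a product of two completely monotone functions. Hence $s$ has the law of some $\sigma Z$ by Bernstein's theorem [14]. All moments of $\sigma$ are finite because those of $s$ are. The scale is unbounded because $s$ has heavier tails than any Gaussian variable.

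We have $\Pr(|s|\le t)\le c_1t^\beta$ for all $t>0$, so $\Pr(\sigma\le t)\le c_1t^\beta/\Pr(|Z|\le1)$. For $t\le1$ and $R>1$,

$$c_2t^\beta\le\Pr(|s|\le t)\le\Pr(\sigma<t/R)+\Pr(t/R\le\sigma\le Rt)+\mathbb E[t/\sigma;\ \sigma>Rt].$$

The first term on the right is $O(R^{-\beta}t^\beta)$. Summation over dyadic ranges of $\sigma$ shows that the last is $O(R^{\beta-1}t^\beta)$. For a large fixed $R$, the middle term is therefore at least $c_2t^\beta/2$. This proves the second displayed condition of Definition 1 for $t\le1/R$. For $1/R<t\le1$, it follows from $[t,Kt]\supset[1,K/R]$ and the unboundedness of $\sigma$. ∎

The noise of [7] corresponds to $\beta=\frac13$. Let $\mathcal M(\delta)$ be the class of ancestral models (1) with the following properties:

- Every observed variable has at most $m$ latent parents.
- Every source is $(\beta,K)$-spiked. Different sources may have different laws.
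- Every nonzero $b_{ij}$ and $\lambda_{ik}$ has magnitude in $[\delta,1]$.

Let $\mathcal M^\circ(\delta)$ be the subclass in which every nonzero $\lambda_{ik}$ has magnitude at least $\frac12$. We assume neither faithfulness nor genericity.

### 2.2. Research goals

The *graph* of a model has $x_j\to x_i$ when $b_{ij}\ne0$, and $x_i\leftrightarrow x_j$ when the two variables share a latent parent. For ancestral models, this is exactly the target of RCD. Let $N^*(\mathcal M)$ be the least number of independent samples from which some method returns the graph with probability at least $\frac23$ for every model in $\mathcal M$. Our goal is to find how $N^*$ grows as $\delta\to0$.

Put $L=\log(1/\delta)$ and

$$\theta(n)=\max\{\beta n,\ 2\beta n-1\},\qquad \gamma(n)=\min\{2,\theta(n)\},\qquad \kappa(n)=\min\{4,\theta(n)\},$$

$$\rho(0)=\beta,\qquad \rho(m)=\max\{2\gamma(m),\ 2\kappa(m-1)\}\quad(m\ge1).$$

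**Theorem 1.** *Fix $p,m,K$ and $0<\beta\le\frac12$. Let $(\mathcal M,\nu)$ be either $(\mathcal M(\delta),\rho(m))$ or $(\mathcal M^\circ(\delta),\gamma(m+1))$. The following hold for all sufficiently small $\delta$.*

1. *$N^*(\mathcal M)\lesssim\delta^{-\nu}L^3$.*
2. *If $p\ge4m+2$ and $K$ is large enough for Lemma 1, then $N^*(\mathcal M)\gtrsim\delta^{-\nu}L^{-C}$ for a constant $C=C(m,\beta)$. This remains true when all sources have the known law of Lemma 1 and every latent confounder has exactly two children.*

Section 3 proves part 1, and Section 4 proves part 2. Table 1 lists the exponents for the noise of [7].

**Table 1.** The exponent $\nu$ for cubed Gaussian noise.

| $m$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | $\ge9$ |
|---|---|---|---|---|---|---|---|---|---|---|
| $\mathcal M(\delta)$ | 1/3 | 2/3 | 4/3 | 2 | 10/3 | 4 | 14/3 | 6 | 22/3 | 8 |
| $\mathcal M^\circ(\delta)$ | 1/3 | 2/3 | 1 | 5/3 | 2 | 2 | 2 | 2 | 2 | 2 |

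## 3. Proposed method

### 3.1. The framework

The method uses low-order moments and counts of samples in which two linear combinations are simultaneously small. Let $\mathcal S$ be the class of sets $\{\mathbf x:|\mathbf a^\top\mathbf x|\le h,\ |\mathbf b^\top\mathbf x|\le h'\}$. For laws $P$ and $P'$, define

$$d(P,P')=\sup_{S\in\mathcal S}\Big|\sqrt{P(S)}-\sqrt{P'(S)}\Big|+\max_g\big|\mathbb E_Pg-\mathbb E_{P'}g\big|,$$

where $g$ ranges over monomials of degree at most four. Let $P_N$ be the empirical law of $N$ samples. For each graph, the method takes the infimum of $d(P_N,P)$ over the laws of models in $\mathcal M$ with that graph. It returns a graph with the smallest value.

We quote the relative deviation bound of Vapnik and Chervonenkis [15, Theorem 5.1].

**Theorem 2.** *Let $\mathcal S$ have VC dimension $v$. With probability at least $1-\alpha$, both $(P(S)-P_N(S))/\sqrt{P(S)}$ and $(P_N(S)-P(S))/\sqrt{P_N(S)}$ are at most*

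$$2\sqrt{\big(v\log(2N+1)+\log(8/\alpha)\big)/N}$$

*for all $S\in\mathcal S$ for which they are defined.*

The same quantity then bounds $|\sqrt{P(S)}-\sqrt{P_N(S)}|$. Our sets are intersections of four half-spaces, so $v\lesssim1$. Eighth moments are bounded, so Chebyshev's inequality controls the empirical moments. Thus, with probability at least $\frac23$, the true law satisfies

$$d(P_N,P)^2\lesssim(\log N)/N. \tag{3}$$

The rest of this section proves that two models in $\mathcal M$ with different graphs satisfy

$$d(P,P')^2\gtrsim\delta^\nu/L^2. \tag{4}$$

Theorem 1(1) follows from (3), (4), and the triangle inequality.

Fix two models $M,M'\in\mathcal M(\delta)$, and write $d$ for the distance between their laws. Primes refer to $M'$, and unmarked probabilities refer to $M$. A *form* is a linear combination of the observed variables with coefficients of magnitude $\lesssim1$. Under $M$, a form has an expansion $u=\sum_ku_ks_k$ in the sources $s_k=\sigma_kZ_k$. The number of sources and all $|u_k|$ are $\lesssim1$. Two forms are *$M'$-disjoint* if no source of $M'$ enters both.

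### 3.2. Measuring the dependence caused by a shared source

RCD relies on the Darmois–Skitovitch theorem, by which two forms that share a non-Gaussian source are dependent. We need to know the size of this dependence. For $u_k\ne0$, define

$$E_u=\{|u|\le|u_k|\},\qquad F_u(t)=\Pr(E_u\mid\sigma_k=t),\qquad I_k(u)=\frac{\big(F_u(\frac12)-F_u(1)\big)^2}{\Pr(E_u)}.$$

We use two classical inequalities. Šidák's inequality [16] states that $\{|u|\le h\}$ and $\{|v|\le h'\}$ are nonnegatively correlated when $(u,v)$ is centered Gaussian. Harris's inequality [17] states that two bounded, coordinatewise nonincreasing functions of independent variables are nonnegatively correlated. Eskenazis, Nayar, and Tkocz [18] used conditioning on the scales and monotonicity to transfer Gaussian correlation inequalities to scale mixtures. The next proof follows that idea and retains the contribution of one source.

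**Lemma 2.** *Let $u$ and $v$ be $M'$-disjoint forms, and let $s_k$ be a source of $M$ with $u_kv_k\ne0$. Then (1) $d\gtrsim u_k^2v_k^2$, and (2) $d^2\gtrsim I_k(u)I_k(v)$.*

*Proof.* (1) The fourth cumulant of $s_l$ is $\chi_l=3\operatorname{Var}(\sigma_l^2)$, and $\chi_l\asymp1$ by (2) and the moment bound. The joint cumulant of $(u,u,v,v)$ is zero under $M'$ and equals $\sum_l\chi_lu_l^2v_l^2$ under $M$. These values differ by $\lesssim d$, because cumulants are polynomials in bounded moments.

(2) Given all scales, the probabilities of $E_u$ and $E_v$ are nonincreasing in each scale. Apply Šidák's inequality given all scales, and then Harris's inequality given $\sigma_k$. This yields

$$\Pr(E_u\cap E_v)-\Pr(E_u)\Pr(E_v)\ge\operatorname{Cov}\big(F_u(\sigma_k),F_v(\sigma_k)\big).$$

Express the covariance using an independent copy of $\sigma_k$. Since $F_u$ and $F_v$ are nonincreasing, it is at least

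$$z=\Pr(\sigma_k\le\tfrac12)\Pr(\sigma_k\ge1)\big(F_u(\tfrac12)-F_u(1)\big)\big(F_v(\tfrac12)-F_v(1)\big).$$

We have $\Pr(E_u)\ge\Pr(\sigma_k\le\frac12)F_u(\frac12)$, and likewise for $v$. Hence $z\lesssim\Pr(E_u)\Pr(E_v)$, and

$$\sqrt{\Pr(E_u\cap E_v)}-\sqrt{\Pr(E_u)\Pr(E_v)}\gtrsim\frac z{\sqrt{\Pr(E_u)\Pr(E_v)}}\gtrsim\sqrt{I_k(u)I_k(v)}.$$

The two events are independent under $M'$, so the left side is at most $3d$. ∎

The next lemma bounds $I_k(u)$ in terms of the number of sources whose coefficients are much larger than $u_k$.

**Lemma 3.** *Let $a=|u_k|>0$ and $R\ge1$. Suppose that the other coefficients of $u$ consist of at most $n$ unrestricted ones, at most one of magnitude at most $Ra$, and a remainder of magnitude $\lesssim a$. Then*

$$I_k(u)\gtrsim\frac{a^{\theta(n)}R^{-2\beta}}{\log(e+1/a)}.$$

*Proof.* Put $V=\sum_{l\ne k}u_l^2\sigma_l^2$ and $\pi=\Pr(V\le a^2)$. Then $F_u(t)=\Pr(|Z|\le a/\sqrt{V+a^2t^2})$. Conditional on any $V\le a^2$, the values at $t=\frac12$ and $t=1$ differ by at least an absolute constant. Thus $F_u(\frac12)-F_u(1)\gtrsim\pi$.

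By (2),

$$\Pr(V\le t^2)\asymp\prod_{l\ne k,\ u_l\ne0}\min(1,t/|u_l|)^\beta.$$

It follows that $\pi\gtrsim a^{\beta n}R^{-\beta}$, and that $\Pr(V\le t^2)\lesssim\pi R^\beta(t/a)^{\beta n}$ for $t\ge a$. With $a_1=\min(a,1)\asymp a$, we obtain

$$\Pr(E_u)\le\mathbb E\min(1,a/\sqrt V)\lesssim a_1+\pi R^\beta\int_{a_1}^1w^{-\beta n}\,dw\lesssim\pi R^\beta\max(1,a^{1-\beta n})\log(e+1/a).$$

Divide $\pi^2$ by this bound and use $\pi\gtrsim a^{\beta n}R^{-\beta}$ again. ∎

### 3.3. Recovering the directed arrows

Let $\mathbf D=\mathbf B-\mathbf B'$ be the difference of the coefficient matrices, and let $\eta=\max_{ij}|D_{ij}|$. As forms, the error terms satisfy $\varepsilon_i'=\varepsilon_i+(\mathbf{Dx})_i$.

**Lemma 4.** *Suppose that $\eta>0$. Then (1) $d^2\gtrsim\eta^{\kappa(m+1)}/\log(e+1/\eta)$, and (2) $d\gtrsim\eta$ if both models belong to $\mathcal M^\circ(\delta)$.*

*Proof.* Put $\mathbf A=(\mathbf I-\mathbf B)^{-1}$ and $\mathbf A'=(\mathbf I-\mathbf B')^{-1}$. Their principal submatrices are unit triangular after reordering, and hence have bounded inverses. Let $\mu$ be the largest of the following numbers:

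- $|(\mathbf{DA})_{ij}|$, where $x_j$ is an ancestor of $x_i$ in $M'$;
- $|(\mathbf{DA}')_{ij}|$, where $x_j$ is an ancestor of $x_i$ in $M$.

We first show that $\eta\lesssim\mu$. Fix $i$. Let $U$ index the ancestors of $x_i$ in $M'$, and let $W$ index its parents in $M$ that are outside $U$. Row $i$ of $\mathbf D$ is supported on $U\cup W$. Since $U$ is closed under taking ancestors in $M'$, we have $\mathbf A'_{UW}=0$. Therefore,

$$(\mathbf{DA}')_{iW}=\mathbf D_{iW}\mathbf A'_{WW},\qquad(\mathbf{DA})_{iU}=\mathbf D_{iU}\mathbf A_{UU}+\mathbf D_{iW}\mathbf A_{WU}.$$

The first equation gives $\|\mathbf D_{iW}\|\lesssim\mu$, and the second then gives $\|\mathbf D_{iU}\|\lesssim\mu$.

After exchanging the models if necessary, we may thus choose an ancestor $x_j$ of some $x_i$ in $M'$ with $|(\mathbf{DA})_{ij}|\asymp\eta$. The forms $u=\varepsilon_i'$ and $v=x_j$ are $M'$-disjoint because $M'$ is ancestral. Under $M$, the source $e_j$ has coefficient $(\mathbf{DA})_{ij}$ in $u$ and coefficient $1$ in $v$.

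(1) Apart from the at most $m+1$ sources of $\varepsilon_i$, every source has a coefficient of magnitude $\lesssim\eta$ in $u$. Apply Lemma 3 with $R=1$, taking $n=m+1$ for $u$ and $n=0$ for $v$. Lemma 2(2) gives $d^2\gtrsim\eta^{\theta(m+1)}/\log(e+1/\eta)$. Lemma 2(1) also gives $d^2\gtrsim\eta^4$.

(2) By part 1, we may assume that $\eta$ is below a small constant. Let $w=(\mathbf{Dx})_i/\eta$. The joint cumulant of $(u,v,v,w)$ vanishes under $M'$, so

$$\Big|\sum_k\chi_ku_kv_k^2w_k\Big|\lesssim d.$$

A source of $\varepsilon_i$ has $|u_k|\ge\frac14$, and hence $v_k^2\lesssim d$ by Lemma 2(1). Such sources contribute $O(d)$ to the sum. Every other source has $u_k=\eta w_k$ and contributes $\eta\chi_kv_k^2w_k^2\ge0$. The contribution of $e_j$ is $\gtrsim\eta$. Hence $\eta\lesssim d$. ∎

### 3.4. Recovering the bi-directed arrows

Choose a constant $c_0\in(0,1]$ such that $\eta<c_0\delta$ forces every source coefficient of every $(\mathbf{Dx})_i$, in either model, to have magnitude at most $\delta/2$. When $\eta<c_0\delta$, the two models have the same directed arrows.

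**Lemma 5.** *Suppose that $\eta<c_0\delta$ and that $x_i$ and $x_j$ share a latent parent in $M$ but not in $M'$. Then $d^2\gtrsim\delta^{\rho(m)}/L^2$. If both models belong to $\mathcal M^\circ(\delta)$, then $d\gtrsim1$.*

*Proof.* The forms $u=\varepsilon_i'$ and $v=\varepsilon_j'$ are $M'$-disjoint. Every shared latent parent $s_k$ in $M$ has $|u_k|,|v_k|\ge\delta/2$. In $\mathcal M^\circ(\delta)$ these magnitudes are at least $\frac14$, so Lemma 2(1) proves the last assertion.

Sources outside $\varepsilon_i$ have coefficients of magnitude at most $\delta/2$ in $u$. The same holds for $\varepsilon_j$ and $v$. We distinguish three cases.

**Case 1: $\theta(m)\le2$.** Apply Lemma 3 to a shared latent parent in both forms, with $n=m$ and $R=1$. Lemma 2(2) gives $d^2\gtrsim\delta^{2\gamma(m)}/L^2$.

**Case 2: $\theta(m)>2$, and exactly one latent parent is shared.** Then $|\operatorname{Cov}(\varepsilon_i,\varepsilon_j)|\gtrsim\delta^2$.

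We claim that $\eta\lesssim d$. If $x_l$ is a parent of $x_t$, then $\varepsilon_t$ is uncorrelated with $x_l$ under $M$, and $\varepsilon_t'$ is uncorrelated with $x_l$ under $M'$. Hence $|\operatorname{Cov}((\mathbf{Dx})_t,x_l)|\lesssim d$. Row $t$ of $\mathbf D$ is supported on these parents, and the covariance matrix of $\mathbf x$ has smallest eigenvalue $\gtrsim1$. This proves the claim.

Consequently, $\delta^2\lesssim|\operatorname{Cov}(u,v)|+\eta\lesssim d$. Thus $d^2\gtrsim\delta^4=\delta^{2\gamma(m)}$.

**Case 3: $\theta(m)>2$, and at least two latent parents are shared.** Choose two of them, $s_k$ and $s_l$, with $|u_kv_k|\ge|u_lv_l|$. After exchanging $u$ and $v$ if necessary, we have $|u_l|\le|u_k|$. Put $R=\max(1,|v_l|/|v_k|)$, so that $|u_kv_k|\ge R\delta^2/4$.

Each of $\varepsilon_i$ and $\varepsilon_j$ has at most $m-1$ sources besides $s_k$ and $s_l$. Apply Lemma 3 with $n=m-1$, using ratio $1$ for $u$ and ratio $R$ for $v$. Then

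$$d^2\gtrsim|u_kv_k|^{\theta(m-1)}R^{-2\beta}/L^2\gtrsim\delta^{2\theta(m-1)}/L^2,$$

because $\theta(m-1)\ge\theta(m)-2\beta>1\ge2\beta$. Lemma 2(1) also gives $d^2\gtrsim\delta^8$. Thus $d^2\gtrsim\delta^{2\kappa(m-1)}/L^2$.

In each case, the exponent is at most $\rho(m)$. ∎

*Proof of Theorem 1(1).* It remains to verify (4) for models with different graphs. If $\eta<c_0\delta$, their bi-directed arrows differ, and Lemma 5 applies. Suppose that $\eta\ge c_0\delta$. For $\mathcal M^\circ(\delta)$, the two parts of Lemma 4 give (4) with $\nu=\gamma(m+1)$.

For $\mathcal M(\delta)$, Lemma 4(1) suffices because $\kappa(m+1)\le\rho(m)$. This inequality is an equality for $m=0$. For $m\ge1$, it follows from $\theta(m+1)\le2\theta(m)$. Indeed, $\theta(2)=2\beta=2\theta(1)$, while $\theta(m+1)\le\theta(m)+2\beta\le2\theta(m)$ for $m\ge2$. ∎

## 4. Performance evaluation

### 4.1. Limits on the performance of any method

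In this section, all sources have the law of Lemma 1. We use the squared Hellinger distance $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. It is jointly convex, subadditive over products, and bounded by the $\chi^2$ divergence. Since total variation is at most $H$, distinguishing two laws with success probability $\frac23$ requires

$$N\ge\frac1{9H^2(P,P')}. \tag{5}$$

Our examples are assembled from *blocks*. A block of size $n$ has the observed variables

$$y=e_0+f_1+\dots+f_{n-1},\qquad z_l=f_l+e_l\quad(1\le l<n).$$

Let $Q_t$ be the law of $(y+t,\mathbf z)$. The next lemma bounds the information that a block carries about small shifts of $y$, including the information supplied by the $z_l$.

**Lemma 6.** *Let $0<h\le\frac12$. Let $(a,b)$ be a random pair with symmetric marginals and $|a|,|b|\le h$. Put $J=H^2(\mathbb E[Q_a\otimes Q_b],\ \mathbb EQ_a\otimes\mathbb EQ_b)$. For $1\le n\le m+1$:*

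1. *$H^2(Q_t,Q_0)\lesssim h^{\gamma(n)}\log^{2n}(1/h)$ whenever $|t|\le h$.*
2. *$J\lesssim h^{2\gamma(n)}\log^{4n}(1/h)$.*
3. *If $(a,-b)$ and $(-a,b)$ have the same law as $(a,b)$, then $J\lesssim h^{2\kappa(n)}\log^{4n}(1/h)$.*

*Proof.* For a density $q$ with shifts $q_t$ in the $y$ direction, define

$$\Delta^1_tq=q_t-q_0,\qquad\Delta^2_tq=\tfrac12(q_t+q_{-t})-q_0.$$

For two such densities $q$ and $\tilde q$,

$$\mathbb E[q_a\otimes\tilde q_b]-\mathbb Eq_a\otimes\mathbb E\tilde q_b=\mathbb E[\Delta_a^jq\otimes\Delta_b^j\tilde q]-\mathbb E\Delta_a^jq\otimes\mathbb E\Delta_b^j\tilde q.$$

This holds for $j=1$, and also for $j=2$ under the assumption of part 3. Write $\|g\|_w^2=\int g^2/w$. If $\mathbb Eq_a\gtrsim w$ and $\mathbb E\tilde q_b\gtrsim\tilde w$, the $\chi^2$ bound and Minkowski's inequality give

$$H^2\big(\mathbb E[q_a\otimes\tilde q_b],\ \mathbb Eq_a\otimes\mathbb E\tilde q_b\big)\lesssim\sup_{|t|\le h}\|\Delta_t^jq\|_w^2\ \sup_{|t|\le h}\|\Delta_t^j\tilde q\|_{\tilde w}^2. \tag{6}$$

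Let $\omega$ collect the scales in a block. Write $\sigma_0$ for the scale of $e_0$, and $\sigma_l\le\tau_l$ for the smaller and larger of the scales of $f_l$ and $e_l$. Given $\omega$, the block has a centered Gaussian density $\varphi_\omega$. The conditional variance of $y$ given $\mathbf z$ and the covariance determinant are

$$V=\sigma_0^2+\sum_{l\ge1}\frac{\sigma_l^2\tau_l^2}{\sigma_l^2+\tau_l^2},\qquad\det\Sigma_\omega=V\prod_{l\ge1}(\sigma_l^2+\tau_l^2). \tag{7}$$

Put $r=\max_{l\ge0}\sigma_l$. Then $r^2/2\le V\le nr^2$ and $\Pr(r\le t)\lesssim t^{\beta n}$. Direct Gaussian calculations give, for $\varphi=\varphi_\omega$,

$$\tfrac12(\varphi_t+\varphi_{-t})\ge e^{-t^2/(2V)}\varphi,\qquad\|\Delta^1_t\varphi\|_\varphi^2=e^{t^2/V}-1,\qquad\|\Delta^2_t\varphi\|_\varphi^2=\cosh(t^2/V)-1. \tag{8}$$

**Case 1: $\beta n\le1$.** Here $\gamma(n)=\kappa(n)=\beta n$. By convexity, it suffices to bound each distance given the scales and then average. By (8), the conditional distance in part 1 is $\lesssim\min(1,h^2/V)$.

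For two blocks with conditional variances $V$ and $\tilde V$, the conditional value of $J$ is

$$\lesssim\min(1,h^2/V)\min(1,h^2/\tilde V).$$

If both variances are at least $h^2$, this follows from (6) and (8). If only $\tilde V\ge h^2$, compare both laws with the law obtained by setting $b=0$, and use convexity and the triangle inequality. The opposite case is symmetric, and the bound is trivial if both variances are below $h^2$. Since $\mathbb E\min(1,h^2/V)\lesssim h^{\beta n}$, all three assertions follow.

**Case 2: $\beta n>1$.** Let $q=\mathbb E\varphi_\omega$ and $w=\mathbb E[\varphi_\omega;\ r\ge1]$. Then $q\ge w$, and (8) gives $\mathbb Eq_a,\mathbb Eq_b\gtrsim w$. By (6) and the $\chi^2$ bound, it suffices to prove

$$\|\Delta_t^jq\|_w\lesssim h^{\min(j,\ \beta n-1/2)}\log^n(1/h)\qquad(j=1,2,\ |t|\le h). \tag{9}$$

The part of $\Delta_t^jq$ that comes from $\{r\ge1\}$ has norm $\lesssim h^j$, by the Cauchy–Schwarz inequality and (8).

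We partition $\{r<1\}$ into events as follows. First specify $T\in\{1,\frac12,\frac14,\dots\}$ with $T/2\le r<T$. Next specify which indices $l\ge1$ are *active*, meaning that $\tau_l>T$. For each active index, specify which source has the smaller scale, breaking ties in a fixed way. Also specify the dyadic number $T_l\in[T,1]$ with $T_l/2<\min(\tau_l,1)\le T_l$. For an inactive index, put $T_l=T$.

There are $\lesssim\log^{n-1}(2/T)$ events for each $T$. Each such event $E$ satisfies

$$\Pr(E)\lesssim T^{\beta n}\prod_{l\ge1}T_l^\beta. \tag{10}$$

Put $\alpha=\min(1,h/T)^j$. Let $\varphi_\omega^+$ be the density obtained by increasing $\sigma_0^2$ by $1$. For $\omega\in E$,

$$\int|\Delta_t^j\varphi_\omega|\lesssim\alpha,\qquad|\Delta_t^j\varphi_\omega|\lesssim\alpha T^{-1}\varphi_\omega^+. \tag{11}$$

To verify this, condition on $\mathbf z$ and let $g_V$ be the $N(0,V)$ density. For $v>0$,

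$$g_V(y-t)\le\sqrt{1+v/V}\,e^{t^2/(2v)}g_{V+v}(y).$$

Taking $v=1$ proves (11) when $T\le h$. When $T>h$, first use Taylor's formula and $|g_V^{(j)}|\lesssim V^{-j/2}g_{V+V/(4n)}$. Then apply the displayed inequality to $g_{V+V/(4n)}$ with $v=1-V/(4n)\ge\frac34$.

We now compare $\varphi_\omega^+$ with $w$. By Lemma 1, there is a constant $K'$ with $\Pr(2\le\sigma\le K')>0$. Form $\omega'$ from $\omega\in E$ by replacing $\sigma_0$ with any value in $[2,K']$, and each active $\sigma_l$ with any value in $[T_l,KT_l]$. Keep the other scales.

No scale has decreased relative to $\varphi_\omega^+$, so the covariance matrix has increased in the positive semidefinite order. By (7) and $T_l\le2\tau_l$ for active $l$, its determinant has increased by a bounded factor. Hence $\varphi_\omega^+\lesssim\varphi_{\omega'}$ pointwise.

For fixed values of the kept scales, the original values of the replaced scales have probability $\lesssim T^\beta\prod_{l\text{ active}}T^\beta$. Their new ranges have probability $\gtrsim\prod_{l\text{ active}}T_l^\beta$ and imply $r\ge1$. Integrating over the kept scales gives

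$$\mathbb E[\varphi_\omega^+;E]\lesssim T^\beta\prod_{l\ge1}(T/T_l)^\beta\ w. \tag{12}$$

For $g=\mathbb E[\Delta_t^j\varphi_\omega;E]$, Equations (10)–(12) yield

$$\|g\|_w^2\le\sup\frac{|g|}w\int|g|\lesssim\alpha^2T^{2\beta n-1}.$$

The factors $T_l$ have cancelled. By the triangle inequality, the part of $\Delta_t^jq$ that comes from $\{r<1\}$ has norm

$$\lesssim\sum_T\min(1,h/T)^j\,T^{\beta n-1/2}\log^{n-1}(2/T).$$

Splitting this dyadic sum at $T=h$ proves (9). ∎

*Proof of Theorem 1(2).* A source exceeds $L^{1/\beta}$ in magnitude with probability $\Pr(|Y|>L)=o(\delta^8)$. In the examples below, replace each term $\delta s$ by $\delta s\,\mathbf 1\{|s|\le L^{1/\beta}\}$. This changes each law by $o(\delta^8)$ in $H^2$ and allows us to use Lemma 6 with $h=2\delta L^{1/\beta}$. Unused observed variables are isolated.

**Example 1: a weak directed arrow.** Take a block of size $m+1$ and an independent variable $x_0$ without parents. Compare this model with the one in which $\delta x_0$ is added to $y$. Both belong to $\mathcal M^\circ(\delta)$. Conditioning on $x_0$ and using Lemma 6(1) gives $H^2\lesssim\delta^{\gamma(m+1)}L^C$.

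**Example 2: weak confounders, for $m\ge1$.** Take four blocks of size $m$. In the first model, give each of the pairs $(y_1,y_2)$ and $(y_3,y_4)$ a new latent parent with coefficients $(\delta,\delta)$. In the second, use the pairs $(y_1,y_3)$ and $(y_2,y_4)$.

The law of each single block is the same in both models. By Lemma 6(2), both joint laws are within squared distance $\lesssim\delta^{2\gamma(m)}L^C$ of the product of the four block laws. Hence $H^2\lesssim\delta^{2\gamma(m)}L^C$.

**Example 3: cancelling confounders, for $m\ge2$.** Use the same two pairings with blocks of size $m-1$. Give each pair two new latent parents $f$ and $\tilde f$, which contribute

$$(a,b)=\big(\delta(f+\tilde f),\ \delta(f-\tilde f)\big).$$

The two sources are symmetric and identically distributed, also after truncation. Thus $a$ and $b$ have the same law, and the assumption of Lemma 6(3) holds. The argument of Example 2 gives $H^2\lesssim\delta^{2\kappa(m-1)}L^C$.

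In each example, the two models are ancestral and have different graphs. They use at most $4m+2$ observed variables, each with at most $m$ latent parents, and every latent confounder has two children. By (5), Example 1 proves the bound for $\mathcal M^\circ(\delta)$, and for $\mathcal M(\delta)$ when $m=0$. Examples 2 and 3 prove it for $\mathcal M(\delta)$ when $m\ge1$. ∎

### 4.2. Performance of RCD

We compare Theorem 1(1) with RCD on three models with cubed Gaussian sources:

- (a) $x_1=e_1$ and $x_2=\delta x_1+e_2$.
- (b) $x_1=\delta f_1+e_1$ and $x_2=\delta f_1+e_2$.
- (c) $x_1=\delta(f_1+f_2)+e_1$ and $x_2=\delta(f_1-f_2)+e_2$.

**Lemma 7.** *Let $\delta\to0$ and $N\to\infty$, with $N\delta^2\to0$ in (a), $N\delta^4\to0$ in (b), and no further restriction in (c). If RCD uses Pearson tests at a fixed level $\alpha_C$, it returns the empty graph with probability at least $1-\alpha_C-o(1)$.*

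*Proof.* If the Pearson test for $(x_1,x_2)$ does not reject, Algorithm 1 of [7] records no ancestor. The final step of RCD then repeats that test and records no bi-directed arrow.

In all three cases, $\sqrt N\operatorname{Cov}(x_1,x_2)\to0$ and $\operatorname{Var}(x_1x_2)\to\operatorname{Var}(e_1)\operatorname{Var}(e_2)$, while moments of each fixed order stay bounded. By Lyapunov's theorem, $\sqrt N$ times the sample correlation converges in law to $N(0,1)$. The rejection probability therefore tends to $\alpha_C$. ∎

**Table 2.** Sample sizes for the three models. Logarithmic factors are omitted in the last column.

| Model | $m$ | Necessary for RCD | Sufficient for all of $\mathcal M(\delta)$ |
|---|---|---|---|
| (a) | 0 | order $\delta^{-2}$ | $\delta^{-1/3}$ |
| (b) | 1 | order $\delta^{-4}$ | $\delta^{-2/3}$ |
| (c) | 2 | fails however fast $N$ grows | $\delta^{-4/3}$ |

## 5. Conclusion

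We determined the minimax sample-size exponent for the graph targeted by RCD, for ancestral models with spiked Gaussian scale mixture noise and a fixed number $p\ge4m+2$ of variables. For the noise on which RCD was evaluated, the possible improvement is large when variables have few latent parents. With four or more, no method can recover weak directed arrows uniformly with an exponent below $2$. When confounders may also be weak, the optimal exponent rises to $8$ at nine latent parents and then stays constant.

We have not determined the logarithmic factors or the dependence on $p$. It also remains open whether an efficient algorithm attains these exponents, and whether they persist for non-ancestral models.
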